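# Exact MMD beyond the Laplacian kernel: a superlinear lower bound for every analytic kernel of infinite rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

Once $n$ univariate observations have been sorted, the maximum mean discrepancy (MMD) statistic with the Laplacian kernel can be computed exactly in $\mathcal{O}(n)$ operations. This paper determines which other kernels have this property, among continuous kernels $\kappa(|x-y|)$ with finitely many analytic pieces. Linear time is possible if every piece is an exponential polynomial. Otherwise, for samples of comparable size, $\Omega(n\log n/\log\log n)$ operations are needed in the worst case. In dimension $d\ge2$, the same lower bound holds on almost every data set for every continuous characteristic kernel that is analytic off the diagonal. The bounds are unconditional, in a real-number model with free sorting, branching and rounding, where any twice continuously differentiable function of two variables is a single instruction. They also apply to kernel matrix–vector products after unlimited preprocessing of the data. The proof counts products of minors. It further shows that linear circuits for generic $n\times n$ Vandermonde and Cauchy matrices have size $\Omega(n\log n/\log\log n)$, with no restriction on depth or coefficients.

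**Keywords** Two-sample testing · MMD · Lower bounds · Linear circuits

## 1 Introduction

The maximum mean discrepancy (MMD) two-sample statistic (Gretton et al. 2012) is a sum of kernel values over all pairs of observations, so evaluating it from its definition takes quadratic time. For univariate data and the Laplacian kernel, the `euMMD` algorithm of Bodenham and Kawahara (2023) obtains the exact value from a sort followed by a linear-time recursion. Since the sort can be reused, each resampled statistic needed for a $p$-value also takes linear time.

That work has two restrictions: it uses one particular kernel, and its multivariate extension is only approximate. Similar recursions are known for a few other kernels (Fan and Marron 1994; Hartikainen and Särkkä 2010). They extend to products of such kernels in fixed dimension, at the price of logarithmic factors (Langrené et al. 2025; Choi et al. 2026). In all these methods the kernel is a short sum of products $f(x)g(y)$ on each of a few regions.

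It is not obvious that such a decomposition is necessary. The Cauchy kernel $1/(1+(x-y)^2)$ has none, yet fast polynomial arithmetic evaluates its sums exactly in $\mathcal{O}(n\log^2n)$ operations (Gerasoulis 1988). One might hope that a better algorithm, or enough preprocessing, would make this linear.

We prove that the decomposition is necessary. If a piecewise analytic kernel has infinite rank on even one analytic region, then for samples of comparable size the exact statistic needs $\Omega(n\log n/\log\log n)$ operations on real-valued data, in the worst case, however cheaply the data are sorted (Theorem 7). This gives a classification for univariate data (Theorem 9) and an obstruction for multivariate data (Theorem 12). Table 1 lists some consequences.

**Table 1** Number of operations for the exact MMD statistic with $n_1=n_2=n/2$, excluding sorting. The first row uses known recursions; the lower bounds are proved here.

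| Dimension | Kernel | Operations |
|---|---|---|
| $d=1$ | Laplacian, half-integer Matérn, triangular, energy distance | $\mathcal{O}(n)$ |
| $d=1$ | Gaussian, Cauchy, inverse multiquadric, other Matérn | $\Omega(n\log n/\log\log n)$ |
| $d\ge2$ | Gaussian, Cauchy, inverse multiquadric, Matérn, energy distance (all with the Euclidean norm) | $\Omega(n\log n/\log\log n)$ |

The main step is a lower bound for linear circuits of unrestricted depth (Proposition 3). It also applies to the classical problem of evaluating a polynomial at fixed generic points (Corollary 4). For that problem, the bound of Shoup and Smolensky (1997) is superlinear only when the depth is restricted.

Section 2 sets out the models of computation and reviews earlier lower bounds. Section 3 proves the general bound and the univariate classification. Section 4 treats multivariate data and other kernel computations, and Sect. 5 describes what remains open.

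## 2 Background

Let $\mathbf{x}=(x_1,\ldots,x_{n_1})$ and $\mathbf{y}=(y_1,\ldots,y_{n_2})$ be samples in $\mathbb{R}^d$. Write $n=n_1+n_2$ and $m=\min(n_1,n_2)$, and assume $m\ge4$. For a symmetric function $k$, the unbiased squared MMD statistic is

$$
\mathrm{MMD}^2(\mathbf{x},\mathbf{y})=\frac{\sum_{i\ne j}k(x_i,x_j)}{n_1(n_1-1)}+\frac{\sum_{i\ne j}k(y_i,y_j)}{n_2(n_2-1)}-\frac{2\sum_{i,j}k(x_i,y_j)}{n_1n_2}.\tag{1}
$$

Let $\mathbf{z}=(z_1,\ldots,z_n)$ be the pooled sample, and let $K=(k(z_i,z_j))$ be its kernel matrix. For weights $w\in\mathbb{R}^n$, define

$$
Q_{\mathbf{z}}(w)=\sum_{i\ne j}w_iw_j\,k(z_i,z_j).\tag{2}
$$

Equation (1) is a linear combination of three values of $Q_{\mathbf{z}}$, at the indicator vectors of $\mathbf{x}$, $\mathbf{y}$ and $\mathbf{z}$. Resampling methods evaluate $Q_{\mathbf{z}}$ many times with $\mathbf{z}$ fixed.

A kernel is *characteristic* if its population MMD vanishes only for equal distributions. We use this property only for finitely supported distributions, so the energy distance kernel $-\|x-y\|_2$ (Székely and Rizzo 2013) is included.

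Throughout, "analytic" means real analytic, and "almost every" refers to Lebesgue measure. We call $k$ *piecewise analytic* if it is analytic on an open subset of $\mathbb{R}^d\times\mathbb{R}^d$ whose complement has measure zero. A *box* is a product $U\times V$ of nonempty open convex sets on which $k$ is analytic.

The *rank* of a function $h$ on $U\times V$ is the dimension of the span of the functions $h(\cdot,y)$, $y\in V$. It is at least $N$ exactly when some $N\times N$ determinant $\det(h(x_i,y_j))$ is nonzero. An analytic function of finite rank $\rho$ can be written as $\sum_{a=1}^{\rho}f_a(x)g_a(y)$ with analytic factors. For example, $e^{-|x-y|}$ has rank one on each of its boxes.

### 2.1 Models of computation

A *program* of length $s$ starts from real inputs and executes $s$ instructions. Each instruction applies a $C^2$ function, defined on an open subset of $\mathbb{R}^2$, to two values that are already available. The functions are arbitrary and may differ between instructions. In particular, arithmetic operations, exponentials, special functions and real constants each take one instruction.

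For fixed sample sizes, an *algorithm* is a countable collection of programs, together with a rule assigning to each input a program that returns the exact answer there. Its *cost* at an input is the length of the assigned program. No condition is placed on the rule, and nothing is charged for it.

This model contains the usual real RAM, with one program for each sequence of comparison outcomes and memory addresses. Sorting is free. Rounding to an integer is allowed, because it has countably many outcomes and the result can be supplied as a constant. Some regularity of the instructions is needed, since otherwise the data could be packed into one number by interleaving digits.

A *linear circuit* is a directed acyclic multigraph $G$ with a weight $c_e$ on each edge. Certain sources are designated as inputs and certain sinks as outputs. The circuit computes the matrix

$$
M_G(c)_{ij}=\sum_{\text{paths from input }j\text{ to output }i}\ \prod_{e\in\text{path}}c_e.\tag{3}
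$$

Its *size* is its number of edges. Up to a constant factor and a term linear in the number of outputs, the least size of a circuit for $M$ is the least number of additions and scalar multiplications needed to compute $w\mapsto Mw$. Both the graph and its weights may depend on $M$ in any way, so preprocessing is free.

### 2.2 Earlier lower bounds

Backurs et al. (2017) and Alman et al. (2020) prove nearly quadratic lower bounds for kernel computations. These assume the strong exponential time hypothesis and require the dimension to grow with $n$.

The degree method (Strassen 1973; Baur and Strassen 1983) gives unconditional $\Omega(n\log n)$ bounds for certain rational functions, including the evaluation of a polynomial at $n$ points. It uses algebraic instructions, and it charges for operations on the points themselves. It therefore does not cover free preprocessing or the instructions allowed above.

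For linear circuits, Morgenstern (1973) bounds the size through determinants, provided that the weights are bounded. Counting parameters gives superlinear bounds for matrices with a superlinear number of algebraically independent entries, but a Cauchy or Vandermonde matrix has only $\mathcal{O}(n)$ parameters. Lokam (2009) surveys these methods.

The closest work is that of Shoup and Smolensky (1997). They count linearly independent products of matrix entries, and show that a circuit of depth $\Delta$ for a generic Vandermonde matrix has size

$$
\Omega\left(\frac{n\log n}{\log(2+\Delta/\log n)}\right).\tag{4}
$$

This is only linear when $\Delta$ is a power of $n$. The recursion in `euMMD` has depth of order $n$, so Eq. (4) cannot rule out a similar recursion for another kernel. We keep the counting idea of Shoup and Smolensky, but apply it to minors.

## 3 Proposed method: counting products of minors

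For an integer $N\ge2$, set

$$
r=\lfloor\log_2N\rfloor,\qquad p=\lceil N/2\rceil,\qquad D=\binom{r}{\lfloor r/2\rfloor}^{p},
$$

and define

$$
\Lambda(N)=\frac N2\left(\frac{r}{\log_2(r+1)}-1\right)=\left(\frac12+o(1)\right)\frac{N\log N}{\log\log N}.\tag{5}
$$

Since $\binom{r}{\lfloor r/2\rfloor}\ge2^r/(r+1)$, we have

$$
s<\Lambda(N)\quad\Longrightarrow\quad(r+1)^s<D.\tag{6}
$$

Let $\mathcal{W}$ be the vector space of polynomials in the entries of an $N\times N$ matrix that is spanned by the products of $r$ minors. The minors may have any order, and the empty minor equals $1$.

We will show that these products span at most $(r+1)^s$ dimensions on the matrices computed by a graph with $s$ edges, and at least $D$ dimensions on the matrices of an analytic kernel of infinite rank. The first two lemmas hold over any field.

**Lemma 1** *Let $G$ be a circuit graph with $s$ edges and indeterminate weights $c$. Let $B(c)$ be a fixed $N\times N$ submatrix of $M_G(c)$, or of $M_G(c)^{-1}$ if this inverse exists. Then*

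$$
\mathcal{E}_G=\{F\in\mathcal{W}:F(B(c))\equiv0\}
$$

*has codimension at most $(r+1)^s$ in $\mathcal{W}$.*

**Proof** By the lemma of Lindström (1973) and Gessel and Viennot (1985), a minor of the matrix in Eq. (3) is a signed sum over systems of *vertex-disjoint* paths joining the chosen inputs to the chosen outputs. Each system contributes the product of its edge weights. No system uses an edge twice, so every minor has degree at most one in each $c_e$.

A product of $r$ minors therefore has degree at most $r$ in each of the $s$ weights. Such polynomials form a space of dimension $(r+1)^s$. This bounds the rank of the linear map $F\mapsto F(B(c))$, whose null space is $\mathcal{E}_G$.

For the inverse, Jacobi's identity expresses each minor of $M_G(c)^{-1}$, up to sign, as a minor of $M_G(c)$ divided by $\det M_G(c)$. The same argument applies to the map $F\mapsto(\det M_G(c))^rF(B(c))$. □

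The depth of $G$ plays no part in Lemma 1, but the number $r$ of factors must be small. We next show that logarithmically many factors already give many independent products. Number rows and columns from $0$ to $N-1$, and let $\mathcal{V}(t)=(t_i^{\,j})$ be the Vandermonde matrix.

**Lemma 2** *There are $D$ products $F_1,\ldots,F_D$, each of $r$ minors, such that the polynomials $F_a(\mathcal{V}(t))$ are homogeneous and linearly independent.*

**Proof** For each $i\in\{0,\ldots,p-1\}$, choose a set $S_i\subset\{0,\ldots,r-1\}$ with $\lfloor r/2\rfloor$ elements. There are $D$ ways to make these choices. For $\ell=0,\ldots,r-1$, take the minor with rows and columns

$$
I_\ell=\{i:\ell\in S_i\},\qquad J_\ell=\{i+2^\ell:i\in I_\ell\},
$$

and let $F$ be the product of these $r$ minors. The columns exist because $p-1+2^{r-1}\le N-1$.

Every minor of $\mathcal{V}(t)$ is homogeneous. Order monomials lexicographically, with $t_{N-1}\succ\cdots\succ t_0$. The leading term of a minor then matches its rows and columns in increasing order. The $\ell$th minor thus has leading monomial $\prod_{i\in I_\ell}t_i^{\,i+2^\ell}$, with coefficient one.

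Leading monomials multiply, so the exponent of $t_i$ in the leading monomial of $F(\mathcal{V}(t))$ is

$$
\sum_{\ell\in S_i}(i+2^\ell)=i\lfloor r/2\rfloor+\sum_{\ell\in S_i}2^\ell.
$$

By uniqueness of binary expansions, this exponent determines $S_i$. The $D$ polynomials have distinct leading monomials, and so they are linearly independent. □

A Vandermonde matrix appears in the Taylor expansion of every analytic function of infinite rank. This gives the central estimate.

**Proposition 3** *Let $U,V\subset\mathbb{R}^d$ be open and convex, and let $h$ be analytic and of infinite rank on $U\times V$. For almost every $(x,y)\in U^N\times V^N$, the matrix*

$$
H(x,y)=\big(h(x_i,y_j)\big)_{i,j}
$$

*has the following property. If $H(x,y)$ is a submatrix of $M$ or of $M^{-1}$, then every linear circuit for $M$ has size at least $\Lambda(N)$.*

**Proof** Let $\mathcal{E}_h\subset\mathcal{W}$ consist of the polynomials that vanish at $H(x,y)$ for all $(x,y)$. We first show that $\mathcal{E}_h$ has codimension at least $D$.

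Choose $N$ points $\xi_i\in U$ and $N$ points $\eta_j\in V$ with $\det(h(\xi_i,\eta_j))\ne0$. Take a continuous path $[0,1]\to U$ that visits all the $\xi_i$ at interior times. Its Bernstein polynomials converge to it uniformly, and they stay in $U$ by convexity. Hence there is a polynomial curve $\gamma:(0,1)\to U$ for which the $N$ functions

$$
\varphi_j(t)=h(\gamma(t),\eta_j)
$$

are linearly independent.

These functions are analytic, so their Wronskian is nonzero at some $t_*$. There is therefore a constant invertible matrix $C$ such that

$$
\psi_j(t):=\sum_l\varphi_l(t_*+t)\,C_{lj}=t^j+\mathcal{O}(t^N),\qquad j=0,\ldots,N-1.\tag{7}
$$

For the products $F_a$ of Lemma 2, define $\widetilde F_a(H)=F_a(HC)$. By the Cauchy–Binet formula, each minor of $HC$ is a linear combination of minors of $H$. Thus $\widetilde F_a\in\mathcal{W}$.

Now put $x_i=\gamma(t_*+t_i)$ and $y_j=\eta_j$, so that $H(x,y)C=(\psi_j(t_i))$. By Eq. (7), as power series in the $t_i$,

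$$
\widetilde F_a(H(x,y))=F_a(\mathcal{V}(t))+\text{terms of higher total degree}.\tag{8}
$$

In a nontrivial linear relation among these series, the terms of lowest degree would give a nontrivial relation among the $F_a(\mathcal{V}(t))$. Lemma 2 excludes this, so $\mathcal{E}_h$ has codimension at least $D$.

Next, fix a graph $G$ with $s<\Lambda(N)$ edges and a choice of submatrix as in Lemma 1. By that lemma and Eq. (6), $\mathcal{E}_G$ has smaller codimension than $\mathcal{E}_h$. We can therefore choose $F\in\mathcal{E}_G\setminus\mathcal{E}_h$.

If some weights give $B(c)=H(x,y)$, then $F(H(x,y))=0$. The left side is a nonzero analytic function on the connected set $U^N\times V^N$, so its zero set has measure zero. There are only countably many graphs and choices of submatrix, which completes the proof. □

For two classical families, the exceptional points can be avoided by an algebraic condition.

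**Corollary 4** *Let $t_0,\ldots,t_{N-1}$ be elements of any field that are algebraically independent over its prime field. Every linear circuit for $\mathcal{V}(t)$ or for its inverse has size at least $\Lambda(N)$. The same holds over $\mathbb{C}$ for the Cauchy matrix $(1/(x_i-y_j))$, if its $2N$ nodes are algebraically independent over $\mathbb{Q}$.*

**Proof** Suppose that a smaller circuit exists, and apply Lemmas 1 and 2 over the prime field. By Eq. (6), some nontrivial linear combination $F$ of $F_1,\ldots,F_D$ lies in $\mathcal{E}_G$. Then $F(\mathcal{V}(\cdot))$ is a nonzero polynomial over the prime field that vanishes at $t$, which is a contradiction.

For the Cauchy matrix, use the proof of Proposition 3 with $h(x,y)=1/(x-y)$ on $(0,\infty)\times(-\infty,0)$. This function has infinite rank by Cauchy's determinant formula. The space $\mathcal{E}_G$ is the null space of a linear map defined over $\mathbb{Q}$, so $F\in\mathcal{E}_G\setminus\mathcal{E}_h$ can be chosen with rational coefficients. The identity $F(B(c))\equiv0$ also holds for complex weights. But $F(H(x,y))$ is a nonzero rational function over $\mathbb{Q}$, and cannot vanish at algebraically independent nodes. □

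**Remark 5** The order $N\log N/\log\log N$ is what Eq. (4) gives at depth $\log^2N$. Corollary 4 gives it at every depth. We know of no earlier superlinear bound for these two generic families that restricts neither the depth nor the weights.

The MMD statistic is a single nonlinear function of the data, so we need a way to pass from programs to linear circuits. The next lemma is the standard construction of Hessian–vector products by automatic differentiation (Baur and Strassen 1983; Pearlmutter 1994). Saha et al. (2026) use differentiation in a related way for circuits with exponential gates.

**Lemma 6** *Let $T$ be $C^2$ on an open set of full measure, and consider any algorithm for $T$. At almost every input, if the cost is $s$, then the Hessian of $T$ at that input has a linear circuit of size at most $8s$.*

**Proof** First consider one program of length $s$, with output $f$, at a fixed point of its domain. Let $v_a$ be the value at node $a$, where nodes are inputs or instructions, and let $g_a$ be the function applied by instruction $a$.

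Form a graph $\Gamma$ by joining the two arguments of each instruction $a$ to $a$. Weight these edges by the first partial derivatives of $g_a$. The graph has $2s$ edges, and the path sums from the inputs to a node $b$ are the entries of $\nabla v_b$. Let $\lambda_a$ be the path sum from $a$ to the output. Repeated use of the chain rule gives

$$
\nabla^2f=\sum_a\lambda_a\sum_{b,b'}(\partial_b\partial_{b'}g_a)\,\nabla v_{b'}\,(\nabla v_b)^T,\tag{9}
$$

where $b$ and $b'$ each run over the two arguments of $a$.

Let $\Gamma'$ be a copy of $\Gamma$ with its edges reversed. For each term of Eq. (9), add an edge of weight $\lambda_a\partial_b\partial_{b'}g_a$ from $b$ in $\Gamma$ to $b'$ in $\Gamma'$. Take the inputs in $\Gamma$, and take their copies in $\Gamma'$ as outputs. Every path from an input to an output uses exactly one added edge. This circuit therefore computes $\nabla^2f$, with $2s+2s+4s=8s$ edges.

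The program need only agree with $T$ on the inputs assigned to it. However, for any $C^1$ function $g$, the set where $g=0$ and $\nabla g\ne0$ is a hypersurface, and has measure zero. Applying this to $f-T$ and to its first partial derivatives shows that $\nabla^2f=\nabla^2T$ almost everywhere on $\{f=T\}$. Taking the union of the exceptional sets over the countably many programs proves the lemma. □

We can now prove the general lower bound.

**Theorem 7** *Let $k$ be a piecewise analytic kernel on $\mathbb{R}^d$ that has infinite rank on a box $U\times V$, and let $N\ge2$.*

*(a) Every algorithm for $\mathrm{MMD}^2$ has cost at least $\Lambda(N)/8$ at almost every input for which $\mathbf{x}$ has at least $N$ points in $U$ and $\mathbf{y}$ has at least $N$ points in $V$.*

*(b) For almost every $\mathbf{z}$ with $N$ points in $U$ and $N$ other points in $V$, every linear circuit for $K$ has size at least $\Lambda(N)$. Moreover, every algorithm for $Q_{\mathbf{z}}$, even one chosen with full knowledge of $\mathbf{z}$, has cost at least $\Lambda(N)/8$ at almost every $w$.*

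**Proof** We first show that some mixed derivative $k_{ab}=\partial^2k/\partial x^{(a)}\partial y^{(b)}$ has infinite rank on $U\times V$, where superscripts denote coordinates. Fix $(\xi,\eta)\in U\times V$. By convexity,

$$
\begin{aligned}
k(x,y)={}&k(x,\eta)+k(\xi,y)-k(\xi,\eta)\\
&+\sum_{a,b}(x-\xi)^{(a)}(y-\eta)^{(b)}\int_0^1\!\!\int_0^1k_{ab}\big(\xi+\sigma(x-\xi),\,\eta+\tau(y-\eta)\big)\,d\sigma\,d\tau.
\end{aligned}
$$

If every $k_{ab}$ were a finite sum of products $f(x)g(y)$, the double integrals would separate and $k$ would have finite rank.

Choose $k_{ab}$ of infinite rank. Only one term of Eq. (1) contains both $x_i$ and $y_j$. Hence, for $x_i\in U$ and $y_j\in V$,

$$
\frac{\partial^2\,\mathrm{MMD}^2}{\partial x_i^{(a)}\partial y_j^{(b)}}=h(x_i,y_j),\qquad h=-\frac{2k_{ab}}{n_1n_2}.
$$

The statistic is analytic on an open set of full measure. At almost every input in (a), its Hessian thus contains an $N\times N$ submatrix of the form in Proposition 3. Apply that proposition, with Fubini's theorem, to each of the finitely many choices of $N$ indices from each sample. For almost every such input, all circuits for the Hessian have size at least $\Lambda(N)$. Lemma 6 now gives (a).

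For (b), apply Proposition 3 in the same way to $h=k$ and to $h=2k$. The first choice gives the bound for $K$. The Hessian of $Q_{\mathbf{z}}$ with respect to $w$ has off-diagonal entries $2k(z_i,z_j)$, so the second choice and Lemma 6 give the bound for $Q_{\mathbf{z}}$. □

For many kernels, the condition on the location of the observations can be removed.

**Corollary 8** *Suppose that $k$ is analytic off the diagonal $\{x=y\}$ and has infinite rank on every box $U\times V$ with $U\cap V=\emptyset$. Then the bounds of Theorem 7 hold for almost every data set, with $N=\lfloor m/2\rfloor$ in (a) and $N=\lfloor n/2\rfloor$ in (b).*

**Proof** For almost every data set, the observations have distinct first coordinates. Move a threshold along the first coordinate until one sample first has $\lfloor m/2\rfloor$ points below it. The other sample then has at least $\lfloor m/2\rfloor$ points above it. We may take the threshold to be rational and different from every first coordinate. The two open half-spaces, in the appropriate order, form a box to which Theorem 7(a) applies, and there are only countably many such boxes. For (b), place the threshold after the first $\lfloor n/2\rfloor$ pooled observations. □

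### 3.1 Classification of univariate kernels

An *exponential polynomial* is a real-valued finite sum $\sum_aP_a(t)e^{\mu_at}$, with complex polynomials $P_a$ and complex numbers $\mu_a$. These are exactly the solutions of homogeneous linear differential equations with constant coefficients. Equivalently, they are the functions $u^Te^{At}v$, for a real square matrix $A$ and real vectors $u$ and $v$.

**Theorem 9** *Let $k(x,y)=\kappa(|x-y|)$ on $\mathbb{R}$. Suppose that $\kappa$ is continuous on $[0,\infty)$ and analytic on each interval $(b_\ell,b_{\ell+1})$, where $0=b_0<b_1<\cdots<b_q=\infty$.*

*(a) If $\kappa$ is an exponential polynomial on every interval, then for sorted data each of $\mathrm{MMD}^2$, $Q_{\mathbf{z}}(w)$ and $Kw$ can be computed with $\mathcal{O}(n)$ comparisons, arithmetic operations and evaluations of $\exp$, $\sin$ and $\cos$.*

*(b) Otherwise, $k$ has infinite rank on some box, so Theorem 7 applies. In particular, every algorithm for $\mathrm{MMD}^2$ has cost at least $\Lambda(m)/8$ on a set of inputs of positive measure. If $q=1$, the bounds of Corollary 8 hold for almost every data set.*

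Part (a) is the known updating method cited in Sect. 1, and we include it for completeness. Algorithm 1 gives the recursion. With $b=0$, $A=-\beta$ and $u=v=w_i=1$, it is the one used in `euMMD`.

**Algorithm 1** Weighted sweep for one exponential polynomial

```
Input: sorted z_1,...,z_n; weights w; cut-off b >= 0; matrix A; vectors u, v
1: R = 0; S = 0; j = 1
2: for i = 2 to n do
3:     R = exp(A (z_i - z_{i-1})) R
4:     while j < i and z_i - z_j >= b do
5:         R = R + w_j exp(A (z_i - z_j)) v;  j = j + 1
6:     end while
7:     S = S + w_i u^T R
8: end for
Output: S
```

**Proof** (a) Let $\kappa_\ell$ be the exponential polynomial equal to $\kappa$ on $(b_\ell,b_{\ell+1})$, and set $\kappa_{-1}=0$. By continuity,

$$
\kappa(t)=\sum_{\ell=0}^{q-1}\mathbf{1}\{t\ge b_\ell\}\,(\kappa_\ell-\kappa_{\ell-1})(t),\qquad t\ge0.
$$

It is enough to treat one term $\mathbf{1}\{t\ge b\}u^Te^{At}v$. By induction on $i$, line 7 of Algorithm 1 is reached with

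$$
R=\sum_{j<i,\ z_i-z_j\ge b}w_j\,e^{A(z_i-z_j)}v.
$$

Hence $2S$ is the contribution of this term to $Q_{\mathbf{z}}(w)$. Each index $j$ is inserted at most once. The entries of $e^{At}$ are fixed exponential polynomials, so the total work is $\mathcal{O}(n)$.

Three values of $Q_{\mathbf{z}}$ give $\mathrm{MMD}^2$. The numbers $u^TR$ give the strictly lower-triangular contribution to $Kw$. A sweep in the opposite direction gives the upper-triangular contribution, and the diagonal contributes $\kappa(0)w$.

(b) Take an interval on which $\kappa$ is not an exponential polynomial. Choose open intervals $U$ and $V$ such that $U-V$ lies inside it, so that $k(x,y)=\kappa(x-y)$ on $U\times V$.

Suppose that the functions $\kappa(\cdot-y)$, $y\in V$, span a space of finite dimension $\rho$. This space is closed under pointwise limits, so it contains their derivatives with respect to $y$. For a fixed $y$, the functions $\kappa,\kappa',\ldots,\kappa^{(\rho)}$ are then linearly dependent on $U-y$. By analyticity, the resulting differential equation holds on the whole interval, which is a contradiction. This step is the classical argument of Levi-Civita (1913).

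Thus $k$ has infinite rank on $U\times V$, and Theorem 7(a) applies with $N=m$ to inputs in $U^{n_1}\times V^{n_2}$. If $q=1$, the same argument and the symmetry of $k$ cover every pair of disjoint intervals, so Corollary 8 applies. □

**Remark 10** Exponential polynomials extend to entire functions. The Cauchy and inverse multiquadric profiles do not, and neither do the Matérn profiles whose order is not a half-integer. The Gaussian profile is entire, but grows too quickly along the imaginary axis to be an exponential polynomial. This gives the second row of Table 1. Likewise, among the kernels $\exp(-\beta|x-y|^\alpha)$ with $0<\alpha\le2$, only the Laplacian kernel allows linear time after sorting.

**Remark 11** The lower bound is within a factor $\mathcal{O}(\log n\log\log n)$ of the best possible for the class in Theorem 9(b). Indeed, $1/(1+t^2)$ is the imaginary part of $1/(t-\mathrm{i})$. For the Cauchy kernel, $Kw$ therefore reduces to a product with a complex Cauchy matrix, which takes $\mathcal{O}(n\log^2n)$ operations (Gerasoulis 1988). Other kernels in the class may cost more.

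### 3.2 Computing *p*-values

A resampling test can share work between its replicates by preprocessing the pooled data. In `euMMD`, the shared work is the sort. Theorem 7(b) covers any other preprocessing, including factorising $K$ or searching for the best program for the observed data.

Consider the wild bootstrap (Chwialkowski et al. 2014) with weights that have a joint density, and suppose that the data also have a joint density. For a kernel covered by Corollary 8, an algorithm that evaluates replicates one at a time needs $\Omega(n\log n/\log\log n)$ operations for each, with probability one.

Permutation replicates use only finitely many weight vectors. Unlimited preprocessing could tabulate all their answers, so no such bound holds for arbitrary algorithms in this model. It does hold for methods that obtain $Kw$ from a linear circuit. The indicator vectors of the subsets of size $n_1$ span $\mathbb{R}^n$, so a circuit that is correct for every relabelling computes $K$.

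## 4 Extension to multivariate data

On the line, the diagonal separates the pairs $(x,y)$ into two regions. The Laplacian kernel has rank one on each, and it can be characteristic because the two formulas differ. In higher dimensions the diagonal no longer separates the pairs, and this removes the possibility of a linear-time algorithm for kernels that are analytic elsewhere.

**Theorem 12** *Let $d\ge2$, and let $k$ be a continuous characteristic kernel on $\mathbb{R}^d$ that is analytic off the diagonal. Every algorithm for $\mathrm{MMD}^2$ has cost at least*

$$
\frac{\Lambda(\lfloor m/2\rfloor)}{8}=\Omega\left(\frac{m\log m}{\log\log m}\right)
$$

*at almost every input. For almost every $\mathbf{z}$, the bounds of Theorem 7(b) hold with $N=\lfloor n/2\rfloor$.*

**Proof** By Corollary 8, it is enough to show that $k$ has infinite rank on every box with $U\cap V=\emptyset$. Suppose that its rank on such a box is $\rho<\infty$, and consider

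$$
\det\big(k(x_i,y_j)\big)_{i,j=0}^{\rho}.
$$

This function is analytic on the set where $x_i\ne y_j$ for all $i$ and $j$. That set is the complement of finitely many linear subspaces of codimension $d\ge2$, so it is connected and dense. The determinant vanishes on the open subset $U^{\rho+1}\times V^{\rho+1}$. By analyticity and then continuity, it vanishes everywhere. Thus $k$ has rank at most $\rho$ on all of $\mathbb{R}^d\times\mathbb{R}^d$.

Take $\rho+2$ distinct points $\xi_i$. The conditions

$$
\sum_iw_i=0,\qquad\sum_iw_i\,k(\xi_i,y)=0\quad\text{for all }y
$$

amount to at most $\rho+1$ linear equations, so they have a nonzero solution. After normalisation, its positive and negative parts are two different distributions with zero MMD. This contradicts the assumption that $k$ is characteristic. □

No invariance under translations or rotations is assumed. The theorem gives the last row of Table 1.

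### 4.1 Random projections and product kernels

The method `MEA-MMD-Proj` of Bodenham and Kawahara (2023) averages univariate Laplacian statistics over finitely many directions. For a fixed number of directions, its cost is linear in $n$ once the projections are sorted. Averaging uniformly over all directions, with a fixed $\beta>0$, gives the kernel

$$
\bar k(x,y)=\mathbb{E}\exp\big(-\beta|u^T(x-y)|\big)=\mathbb{E}\exp\big(-\beta|u^{(1)}|\,\|x-y\|_2\big),
$$

where $u$ is uniform on the unit sphere. This kernel is continuous and analytic off the diagonal, and it is characteristic by the Cramér–Wold theorem. Theorem 12 shows that no exact method for the limiting statistic retains linear cost.

Theorem 12 does not cover the product Laplacian kernel $\exp(-\beta\|x-y\|_1)$. This kernel fails to be analytic whenever $x$ and $y$ share a coordinate, and it has rank one on every box. For fixed $d\ge2$, its statistic can be computed in $\mathcal{O}(n\log^{d-1}n)$ operations (see Langrené et al. 2025; Choi et al. 2026). Our method gives no superlinear bound for it.

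### 4.2 Other kernel computations

Gaussian process regression and simulation take linear time for sorted univariate data when the kernel has a finite-dimensional state-space form (Hartikainen and Särkkä 2010). Proposition 3 also limits these computations.

**Corollary 13** *Let $k$ satisfy the assumptions of Corollary 8, and put $N=\lfloor n/2\rfloor$. For almost every $\mathbf{z}$, the following statements hold.*

*(a) Whenever $K+\sigma^2I$ is invertible, every linear circuit for its inverse has size at least $\Lambda(N)$.*

*(b) Whenever $LL^T=K$, every linear circuit for $L$ has size at least $\Lambda(N)/2$.*

**Proof** The $N\times N$ submatrix used in Corollary 8 contains no diagonal entry of $K$, so it is also a submatrix of $K+\sigma^2I$. The statement about inverses in Proposition 3 gives (a).

Reversing the edges of a circuit for $L$ gives a circuit for $L^T$. Joining the two gives a circuit for $K$ of twice the size, so (b) follows from Corollary 8. □

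## 5 Discussion

Among continuous univariate kernels $\kappa(|x-y|)$ with finitely many analytic pieces, recursions of the type used in `euMMD` already cover every case in which the exact statistic takes linear time after sorting. No kernel in this class has a worst-case cost, for balanced samples, that is superlinear but $o(n\log n/\log\log n)$. In two or more dimensions, linear time is impossible for every continuous characteristic kernel that is analytic off the diagonal.

These results are asymptotic, and concern exact computation on real-valued data. They do not apply to approximations such as the fast Gauss transform (Greengard and Strain 1991), or to data confined to a set of measure zero, such as a grid. They also say nothing about the cost of the sort itself.

Two questions remain. The first is whether the factor $\log\log n$ can be removed; it comes from the bound $(r+1)^s$ in Lemma 1, with $r$ of order $\log n$. The second is whether a superlinear bound holds, after free sorting or preprocessing, for the multivariate product Laplacian kernel. Any such bound would have to come from the arrangement of its rank-one regions, which the present argument does not use.
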